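\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\U}{\mathbb{U}}
\newcommand{\Pos}{\mathbb{P}}
\newcommand{\PL}{\mathcal{P}}
\newcommand{\OP}{\mathcal{O}}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\Sum}{{\textstyle\sum}}
\newcommand{\Prod}{{\textstyle\prod}}
\newcommand{\AB}{$\alpha$-$\beta$}

\begin{document}

\title{How to prove tropical pruning sound\\ without confluence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How to prove tropical pruning sound without confluence}
\institute{}
\maketitle

\begin{abstract}
Loddo and Saiu showed that one half of \AB\ pruning remains sound in
\emph{tropical games}, where payoffs are combined in a rational tropical
algebra. Their proof rests on the confluence of a rewriting system. We give a
shorter proof, which needs no rewriting theory and has a single lemma: a node
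converges to $v$ exactly when its children converge to values that combine to
$v$. We deduce that if a term of a tropical game converges without pruning,
then after any finite sequence of evaluation and pruning steps it still
converges to the same value. The arena may be infinite and neither operation
has to be commutative. When the dual game is also tropical, the same argument
covers all the \AB\ rules.
\end{abstract}

\section{Introduction}

A chess player who has found one refutation of a move does not go looking for
a second. The \AB\ algorithm \cite{hart,knuth} turns this habit into an exact
method for evaluating $\min$-$\max$ trees. The habit is just as useful when
there is no real adversary: if we are choosing the cheapest of several plans,
we can drop a plan as soon as the costs of its first parts add up to too much.

Loddo and Saiu \cite{ls} capture both situations with \emph{tropical games}.
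They describe evaluation by rewrite rules and pruning by two further rules, and
their main theorem says that adding the latter leaves the value of a converging
term unchanged. Their argument begins with strong confluence, obtained from a
criterion of Huet by examining critical pairs. A sub-term normalization lemma,
two algebraic facts and two simulation lemmas then lead to the theorem.

We know of no other proof of that theorem. The correctness of \AB\ itself has
been proved for distributive lattices \cite{ldc,gj} and for AND-OR graphs with
partially ordered values \cite{li}, and there are machine-checked proofs by
Nipkow \cite{nipkow} and by Escard\'o and Oliva \cite{eo}. In these works the
players take infima and suprema, which leaves out an opponent who adds costs.

Our contribution is a proof made of one lemma (Section~\ref{sec:games}) and one
pass over the rules (Section~\ref{sec:tropical}). The saving has a simple
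source. Sub-term normalization says that if a term converges to $v$ then its
parts converge to \emph{some} values, without relating those values to $v$.
Confluence is then needed to know that a reduction rebuilt from the parts ends
in $v$ again. If the induction also records that the values combine to $v$, it
becomes shorter and confluence is no longer needed. Even the uniqueness of
values comes out as a consequence.

The model, the rules and the two short algebraic calculations are those of
\cite{ls}; we carry out the calculations in full and assume no result from
there or elsewhere. Splitting a terminating computation by induction on its
length is a textbook device for comparing small-step and big-step semantics
\cite{nielson}, and checking that each step preserves a judgment is the pattern
of subject reduction \cite{wf}. What we add is the observation that these
elementary devices suffice here.

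We close by applying the proof to finite games, to \AB, and to the algebra that
\cite{ls} uses for parsing (Section~\ref{sec:uses}).

\section{Game syntax and semantics}
\label{sec:games}

\subsection{Syntax}

The syntax of a game records who may move where.

\begin{definition}[Arena]
An \emph{arena} $S=(\Pos,\lambda,succ)$ consists of a set $\Pos$ of positions,
a map $\lambda:\Pos\to\{\PL,\OP\}$ assigning each position to the player or to
the opponent, and a map $succ:\Pos\to\Pos^{*}$ giving the finite sequence of
its successors. A position without successors is \emph{terminal}. The arena is
\emph{Noetherian}, or \emph{finite}, if it has no infinite play.
\end{definition}

\subsection{Semantics}

The semantics attaches payoffs to terminal positions and says how to combine
them: with $\oplus$ at the player's turn, and with $\odot$ at the opponent's.

\begin{definition}[Game]
A \emph{game} consists of an arena, a set $\U$ of \emph{values} with two
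associative operations $\oplus$ and $\odot$, and a \emph{payoff} map $p$ from
terminal positions to $\U$.
\end{definition}

\subsubsection{Small-step operational semantics.}
A partly evaluated game tree is represented by a \emph{term}: a position $\pi$,
a value, or a node $\Sum\vec t$ or $\Prod\vec t$, where $\vec t$ is a non-empty
finite sequence of terms, the \emph{children} of the node. Juxtaposition of
sequences is concatenation, and $\Lambda$ stands for $\Sum$ or $\Prod$. The
letters $a,b,v,w,\alpha,\beta$ always denote values. A sequence named in a rule
may be empty, as long as every node has a child. The \emph{basic rules} are:
\[
\begin{array}{l@{\quad}r@{\ \to\ }l@{\quad}l}
\text{[Payoff]} & \pi & p(\pi) & \text{if $\pi$ is terminal}\\[2pt]
\text{[$\PL$-expand]} & \pi & \Sum\, succ(\pi)
  & \text{if it is not, and }\lambda(\pi)=\PL\\[2pt]
\text{[$\OP$-expand]} & \pi & \Prod\, succ(\pi)
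  & \text{if it is not, and }\lambda(\pi)=\OP\\[2pt]
\text{[$\PL$-reduce]} & \Sum\vec t_1\seq{a\ b}\vec t_2
  & \Sum\vec t_1\seq{a\oplus b}\vec t_2 &\\[2pt]
\text{[$\OP$-reduce]} & \Prod\vec t_1\seq{a\ b}\vec t_2
  & \Prod\vec t_1\seq{a\odot b}\vec t_2 &\\[2pt]
\text{[Return]} & \Lambda\seq{a} & a &
\end{array}
\]
A \emph{step} either applies a rule to the whole term (\emph{at the root}) or
is, recursively, a step \emph{inside one child}. From now on $t\to t'$ denotes
a step by a basic rule at any depth; this relation is called $\to_c$ in
\cite{ls}.

\begin{definition}[Convergence]
A term $t$ \emph{converges to} a value $v$, written $t\Downarrow v$, if
$t\to^{*}v$. For sequences of equal length, $\vec t\Downarrow\vec v$ means that
$t_i\Downarrow v_i$ for each $i$.
\end{definition}

A value admits no step, so it converges to itself and to nothing else. For
other terms we do not assume that $v$ is unique. We write $\bigoplus\vec v$ for
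$v_1\oplus\dots\oplus v_n$ and $\bigodot\vec v$ for $v_1\odot\dots\odot v_n$.

\begin{lemma}[Decomposition]
\label{lem:dec}
In any game, $\Sum\vec t\Downarrow v$ if and only if $\vec t\Downarrow\vec v$
for some $\vec v$ with $\bigoplus\vec v=v$. The same holds for $\Prod$ and
$\bigodot$.
\end{lemma}

\begin{proof}
We treat $\Sum$, the other case being symmetric. Given $\vec v$, reduce the
children to $\vec v$, merge them with [$\PL$-reduce], and apply [Return].

Conversely, use induction on the length of the reduction
$\Sum\vec t\to^{*}v$. If its first step is [Return] at the root, then
$\vec t=\seq{v}$ and we take $\vec v=\seq{v}$. Otherwise the first step leads to
some $\Sum\vec s$, and by induction $\vec s\Downarrow\vec w$ with
$\bigoplus\vec w=v$.
\begin{itemize}
\item If the step is inside a child, then $\vec t\Downarrow\vec w$ as well.
\item If it is [$\PL$-reduce] at the root, merging $a$ and $b$, then the
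corresponding entry of $\vec w$ is $a\oplus b$. Replace it by the two entries
$a,b$ to obtain $\vec v$. Then $\vec t\Downarrow\vec v$, and
$\bigoplus\vec v=v$ by associativity. \qed
\end{itemize}
\end{proof}

\section{\AB\ pruning as rewriting}
\label{sec:pruning}

The player's half of \AB\ is expressed in \cite{ls} by two rules:
\[
\begin{array}{l@{\qquad}l}
\text{[$\PL$-will]} &
\Sum\seq{\alpha\ [\Prod\seq{\beta\ (\Sum\vec t_1)}\,\vec t_2]}\,\vec t_3
\ \Rightarrow\
\Sum\seq{\alpha\ [\Prod\seq{\beta\ (\Sum\seq{\alpha}\vec t_1)}\,\vec t_2]}\,
\vec t_3\\[5pt]
\text{[$\PL$-cut]} &
\Sum\seq{\alpha\ (\Prod\seq{\beta}\vec t_1)}\,\vec t_2
\ \Rightarrow\ \Sum\seq{\alpha}\vec t_2
\qquad\text{if }\alpha\oplus\beta=\alpha
\end{array}
\]
Intuitively, $\alpha$ is the best result the player has secured and $\beta$ is
the cost already incurred by the next option. The first rule hands $\alpha$ down
two levels. The second abandons an option that is already no better than
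$\alpha$.

The \emph{extended system} consists of the basic rules and these two. We write
$t\Rightarrow t'$ for one of its steps, at any depth. The symbol $\Downarrow$
keeps referring to the basic rules alone.

Full \AB\ also has the mirror rules [$\OP$-will] and [$\OP$-cut], obtained by
exchanging $\Sum$ with $\Prod$ and $\oplus$ with $\odot$. We set them aside
until Section~\ref{sec:uses}.

\section{Tropical games}
\label{sec:tropical}

So far we have used only associativity. Pruning calls for laws connecting the
two operations, and we take exactly those of \cite{ls}.

\begin{definition}[Rational tropical algebra]
An algebra $(\U,\oplus,\odot)$ with associative operations is \emph{tropical}
if $\odot$ distributes over $\oplus$ on both sides:
\[
x\odot(y\oplus z)=(x\odot y)\oplus(x\odot z),\qquad
(x\oplus y)\odot z=(x\odot z)\oplus(y\odot z).
\]
It is \emph{rational} if moreover $\oplus$ and $\odot$ have neutral elements
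$\mathbf 0$ and $\mathbf 1$ respectively, and
$x\oplus(y\odot x\odot z)=x$ for all $x,y,z\in\U$.
\end{definition}

Rationality says that extra costs never make an option more attractive. The
example to keep in mind is $(\mathbb N\cup\{+\infty\},\min,+)$.

\begin{definition}[Tropical game]
A game is \emph{tropical} if $(\U,\oplus,\odot)$ is a rational tropical
algebra, and \emph{bi-tropical} if $(\U,\odot,\oplus)$ is one too.
\end{definition}

\subsection{Soundness of tropical pruning}

Theorem~1 of \cite{ls} states that a term converging to $v$ still has a
reduction to $v$ in the extended system. Taken literally, this is met by a
reduction that never prunes. Its substance, contained in the simulation lemmas
of \cite{ls}, is that $v$ is not lost when pruning does take place. We
therefore prove the following form, which includes the literal statement and
both simulation lemmas, and allows any number of steps at any depth.

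\begin{theorem}[Tropical rule soundness]
\label{thm:main}
Let $t$ be a term of a tropical game, Noetherian or not, and let
$t\Downarrow v$. If $t\Rightarrow^{*}t'$, then $t'\Downarrow v$. In particular
the extended system reduces $t$ to $v$ and to no other value.
\end{theorem}

\begin{proof}
The last sentence follows from the preceding one: basic steps are extended
steps, and if $t\Rightarrow^{*}w$ then $w\Downarrow v$, so $w=v$.

It is enough to treat a single step $t\Rightarrow t'$, which we do by induction
on $t$.
\begin{itemize}
\item \emph{A step $t_i\Rightarrow t_i'$ inside a child} of $t=\Lambda\vec t$.
By Decomposition, $\vec t\Downarrow\vec v$ for some $\vec v$ combining to $v$.
By induction $t_i'\Downarrow v_i$, so Decomposition with the same $\vec v$ gives
$t'\Downarrow v$.

\item \emph{A step at the root by} [Payoff], [$\PL$-expand], [$\OP$-expand]
\emph{or} [Return]. No other basic step is possible from $t$, so the reduction
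from $t$ to $v$ passes through $t'$.
\end{itemize}
For the remaining steps at the root, apply Decomposition to each node displayed
on the left of the rule. This gives $\vec t_i\Downarrow\vec v_i$ for each
sequence $\vec t_i$ in the rule, together with an expression for $v$. Let $x_i$
be $\bigoplus\vec v_i$ or $\bigodot\vec v_i$ according to the node that holds
$\vec t_i$, an empty sequence giving the neutral element. Decomposition in the
other direction, with the same $\vec v_i$, gives a value to which $t'$
converges. We compare the two.
\begin{itemize}
\item {}[$\PL$-reduce]. Here $v=x_1\oplus a\oplus b\oplus x_2$ and
$t'\Downarrow x_1\oplus(a\oplus b)\oplus x_2$. These agree by associativity.
The case of [$\OP$-reduce] is the same.

\item {}[$\PL$-will]. Here
$v=\alpha\oplus(\beta\odot x_1\odot x_2)\oplus x_3$ and
$t'\Downarrow\alpha\oplus(\beta\odot(\alpha\oplus x_1)\odot x_2)\oplus x_3$.
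These agree because
\begin{align*}
&\alpha\oplus(\beta\odot(\alpha\oplus x_1)\odot x_2)\\
&\quad=\alpha\oplus(\beta\odot\alpha\odot x_2)\oplus(\beta\odot x_1\odot x_2)
 &&\{\text{distributivity}\}\\
&\quad=\alpha\oplus(\beta\odot x_1\odot x_2). &&\{\text{rationality}\}
\end{align*}

\item {}[$\PL$-cut]. Here $v=\alpha\oplus(\beta\odot x_1)\oplus x_2$ and
$t'\Downarrow\alpha\oplus x_2$. By the side condition, rationality, and the
side condition again,
$\alpha\oplus(\beta\odot x_1)=\alpha\oplus\beta\oplus(\beta\odot x_1)
=\alpha\oplus\beta=\alpha$. \qed
\end{itemize}
\end{proof}

\section{Finite games, two-sided pruning and costs}
\label{sec:uses}

In a finite game the hypothesis of convergence takes care of itself.

\begin{corollary}[Finite games]
\label{cor:finite}
In a Noetherian tropical game every term $t$ converges to exactly one value,
and $t\Rightarrow^{*}v$ if and only if $t\Downarrow v$.
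\end{corollary}

\begin{proof}
By Decomposition, a node converges when its children do. Hence every position
converges, by well-founded induction along moves, and every term does, by
structural induction. Theorem~\ref{thm:main} gives the rest. \qed
\end{proof}

Since the proof examines one step at a time, a new rule costs one new case, and
its interaction with the other rules never has to be studied.

\begin{corollary}[\AB\ soundness]
For bi-tropical games, in particular for games over a bounded distributive
lattice, Theorem~\ref{thm:main} remains true when \textup{[$\OP$-will]} and
\textup{[$\OP$-cut]} are added to the extended system.
\end{corollary}

\begin{proof}
The two new cases at the root are those of [$\PL$-will] and [$\PL$-cut], read
in the rational tropical algebra $(\U,\odot,\oplus)$. \qed
\end{proof}

\begin{remark}[Neutral elements]
As \cite{ls} indicates, neutral elements can be dropped. Assume instead that
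rationality also holds in the one-sided forms $x\oplus(y\odot x)=x$ and
$x\oplus(x\odot z)=x$, and omit $x_i$ from the calculations whenever $\vec t_i$
is empty. In [$\PL$-will], $\vec t_1$ is never empty, and the first form is
used when $\vec t_2$ is. The second form is the one used in [$\PL$-cut]. So the
theorem also covers $(\mathbb N,\min,+)$, the algebra of the parsing game in
\cite{ls}.
\end{remark}

\begin{example}[A deep cut]
Over $(\mathbb N\cup\{+\infty\},\min,+)$, a will followed by a cut gives
\begin{align*}
\Sum\seq{5\ [\Prod\seq{1\ (\Sum\seq{\Prod\seq{7\ \pi}})}]}
&\ \Rightarrow\
\Sum\seq{5\ [\Prod\seq{1\ (\Sum\seq{5\ (\Prod\seq{7\ \pi})})}]}\\
&\ \Rightarrow\ \Sum\seq{5\ [\Prod\seq{1\ (\Sum\seq{5})}]}\ \Downarrow\ 5 .
\end{align*}
If $\pi\Downarrow a$, the value of the inner $\Sum$ node falls from $7+a$ to
$5$, while that of the whole term stays $5$. If instead
$succ(\pi)=\seq{\pi}$, every basic step leaves an occurrence of $\pi$, so the
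initial term reaches a value only by pruning. Thus the equivalence in
Corollary~\ref{cor:finite} can fail in infinite games.
\end{example}

\section{Conclusions and future work}

In a tropical game, the soundness of pruning for converging terms follows from
one decomposition lemma and two short calculations. The strong confluence and
termination results of \cite{ls} keep their own interest; we have neither used
nor reproved them.

Like the original theorem, ours concerns the rewrite rules, and it applies to
an implementation insofar as its runs are sequences of such steps. It would be
natural to check the proof by machine, and to see whether decomposition serves
equally well for terms with shared sub-terms, as they arise under memoization.

\end{document}
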